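# Finite convergence of cuts from constrained group relaxations of MIPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study repeated cutting with group relaxations that retain $t$ additional constraints and may be built from arbitrary valid inequalities. Consider rational mixed integer programs with $m$ integer variables and any positive number of continuous variables. We show that the least $t$ guaranteeing finite convergence is $0,0,2$ for $m=1,2,3$, and is $2^m-2m-1$ or $2^m-2m$ for $m\ge4$. The lower bound persists when constraints on the integer variables alone are not counted. If $m\ge3$, $t\ge 2^m-2m$ and the feasible integer vectors affinely span $\mathbb R^m$, the number of rounds is bounded by a function of $m$. For every $t$ we also construct an inequality of order $t+1$, in the sense of Dey and Wolsey, that no finite number of rounds with $t$ constraints produces.

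## 1 Introduction

Since the work of Gomory [18] and Gomory and Johnson [19], a standard source of cuts for a mixed integer program (MIP) has been the group relaxation. It keeps integrality and the inequalities of one basis, and discards all other constraints. Dey and Wolsey [16] strengthened it by restoring constraints on the basic integer variables. They measured the number of constraints on which a cut depends by its *order*, and found that for two rows almost all extreme inequalities have order at most one.

An algorithm uses a relaxation many times, so one may hope that repetition makes up for the discarded constraints. To examine this, we first fix a model of repeated cutting. Let $X=\mathbb Z^m\times\mathbb R^d$, with points written $(x,y)$. For a closed convex set $P\subseteq\mathbb R^{m+d}$, let $P_I=\operatorname{conv}(P\cap X)$, and let $S(P)$ be the projection of $P\cap X$ onto the $x$ variables.

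**Definition 1.1 (Excess, $t$-cut and $t$-rank)**

1. *The excess of a finite system of linear inequalities is the number of inequalities minus the rank of their coefficient matrix.*
2. *Let $Q\supseteq P$ be described by a system of excess at most $t$. A linear inequality valid for $Q\cap X$ is a $t$-cut for $P$. One valid for $Q\cap(S(P)\times\mathbb R^d)$ is a constrained $t$-cut.*
3. *$C_t(P)$ is the set of points satisfying all $t$-cuts, and $\widehat C_t(P)$ is the set satisfying all constrained $t$-cuts.*
4. *The $t$-rank of $P$ is the least $r$ with $C_t^r(P)=P_I$, and is infinite if there is no such $r$.*

Both operators preserve inclusion, and $P_I\subseteq\widehat C_t(P)\subseteq C_t(P)\subseteq P$.

A basis has excess 0, so the 0-cuts include all group cuts, from any number of rows and with any lifting. A basis together with $t$ further constraints has excess $t$. The constrained 0-cuts include all cuts from the relaxations $R(f,S,W)$ of [16], whatever their order.

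We allow $Q$ to use any valid inequalities, including aggregated ones. Our negative results therefore also apply to procedures that use only bases of the current linear program. Our positive results do use aggregation.

Cook, Kannan and Schrijver [11] showed that split cuts need not converge finitely. Basu, Cornuéjols and Margot [6] and Del Pia [14] characterized such failures, and Del Pia and Weismantel [15] proved that disjunctions from integral lattice-free polyhedra restore finite convergence. Jörg [20] showed that disjunctions with $2^m$ terms suffice and that exponentially many terms can be necessary; see also Dash et al. [12]. When $d=1$, a system of excess $t$ has at most $m+1+t$ inequalities, so these results already force $t$ to grow exponentially. That argument does not locate the threshold, and it gives nothing when $d$ is large.

For a single round, Andersen, Cornuéjols and Li [1] showed that split cuts come from bases. This fails for disjunctions with more terms [5, 13]. Bodur et al. [8] studied closures based on $k$ aggregated constraints for pure integer packing and covering problems, where the rank is always finite.

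We consider the following questions.

1. *Can repetition replace a single constraint?* It cannot, at any level. In Section 4 we construct, for each $t\ge0$, a minimal inequality of order $t+1$ on $t+5$ rows that no finite number of rounds of $t$-cuts produces.

2. *How many constraints guarantee finite convergence?* In Section 5 we show that $2^m-2m$ suffice for every rational polyhedron. For $m\ge3$ and every $d\ge1$, $2^m-2m-2$ do not, even with constrained cuts. In particular, for $d\ge1$, group cuts converge finitely on all rational problems exactly when $m\le2$.

3. *How many rounds are needed when there are enough constraints?* For $m\ge3$ and $t\ge2^m-2m$, the number is bounded by a function of $m$ alone, provided $\operatorname{conv}(S(P))$ is full-dimensional. This is proved in Section 5 and Appendix 1.

4. *What determines the threshold?* A maximal lattice-free polyhedron has at most $2^m$ facets. In Section 3 we show that an integral one has at most $2^m-m+1$, and we construct one with $2^m-m$ facets for every $m\ge3$. For comparison, $2^{m-1}+1$ facets suffice to approximate corner polyhedra within a factor depending only on $m$ [3].

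The following example shows the mechanism.

**Example 1.1** *Let $m=3$ and $d=1$, and let $P$ be given by*
$$y\le x_i+x_j\le 2-y\quad(1\le i<j\le3),\qquad y\ge0 .$$

- *If $x$ is integer and $y>0$, then all three sums $x_i+x_j$ equal 1, which is impossible. So $y\le0$ is valid for $P_I$, while $(z,1)\in P$ for $z=(\frac12,\frac12,\frac12)$.*
- *The base $L=\{x\mid 0\le x_i+x_j\le2\ \forall i<j\}$ is an integral parallelepiped; compare the classification in [4]. The centres of its facets are the six points of $U=\{0,1\}^3\setminus\{(0,0,0),(1,1,1)\}$.*
- *The midpoint of any two of the points $(u,\frac12)$, $u\in U$, lies in $P$. So a valid inequality removes at most one of these points.*
- *A system of excess at most 1 has at most five inequalities, so one of the six points survives. Averaging it with the opposite facet centre at height 0 gives $(z,\frac14)$. By repetition, $(z,4^{-r})\in\widehat C_1^r(P)$ for all $r$.*
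- *The first six inequalities have excess 2, so $y\le0$ is a 2-cut.*

## 2 Valid Inequalities and Lattice-free Families

A full-dimensional convex set is *lattice-free* if its interior contains no integer point. A rational polyhedron is *integral* if it is the convex hull of its integer points. An affine function is *integral* if its coefficients and constant term are integers. It *involves $y$* if some continuous variable has a nonzero coefficient.

A finite family of rational affine functions on $\mathbb R^m$ is *lattice-free* if there is no integer point at which all of them are positive. Its *rank* is the rank of their gradients.

We use four known results.

- **(R1)** If finitely many convex sets in $\mathbb R^n$ have no common integer point, then at most $2^n$ of them already have none [7, 17, 24].
- **(R2)** There is an integer $\omega=\omega(m)\ge2$ with the following property. Every nonempty open convex set in $\mathbb R^n$, $1\le n\le m$, without integer points lies in $\{0<h<\omega\}$ for an integral affine function $h$ with primitive gradient [22, 23].
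- **(R3)** If $P$ is a rational polyhedron, so is $P_I$, and the two have the same recession cone when $P_I\ne\emptyset$. In the pure integer case, finitely many rounds of Chvátal–Gomory cuts give $P_I$ [25].
- **(R4)** For a rational polyhedron $P$, let $\mathcal L(P)$ be the intersection of the sets $\overline{\operatorname{conv}}\big(P\setminus(\operatorname{int}L\times\mathbb R^d)\big)$ over all integral lattice-free polyhedra $L\subset\mathbb R^m$. Then $\mathcal L(P)$ is a rational polyhedron, and $\mathcal L^r(P)=P_I$ for some $r$ [15]. We need this only for $m\le2$.

**Observation 2.1** *Let $Q$ be given by a rational system, with $Q\cap X\neq\emptyset$. If a rational affine function $g$ is nonnegative on $Q\cap X$, then its gradient is in the span of the rows of the system.*

**Proof:** Otherwise $g$ decreases along an integer vector orthogonal to all the rows. $\square$

**Observation 2.2** *An inclusion-minimal lattice-free family with $k\le2^m-m+1$ members and rank $\rho$ satisfies $k-\rho-1\le2^m-2m$.*

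**Proof:** This is clear if $\rho=m$. If $\rho<m$, the functions factor through a linear map of $\mathbb Z^m$ onto $\mathbb Z^\rho$, so $k\le2^\rho$ by (R1). Then $k-\rho-1\le2^{m-1}-m\le2^m-2m$. $\square$

**Proposition 2.1 (Few functions $\Rightarrow$ small excess)** *Let $P$ be a rational polyhedron with $P_I\ne\emptyset$, and let $g$ be a rational affine function involving $y$. Let $h_1,\dots,h_k$ be a lattice-free family with $k\le2^m-m+1$. Suppose all $h_i(x)$ are positive at every point of $P$ where $g<0$. Then $g\ge0$ is a $(2^m-2m)$-cut for $P$.*

**Proof:** We may assume that the family is minimal and that $g$ is negative somewhere on $P$. For each $i$ we have $g\ge0$ on $P\cap\{h_i\le0\}$.

If this set is nonempty, Farkas' lemma gives a rational $\alpha_i\ge0$ such that $s_i=g+\alpha_ih_i$ is nonnegative on $P$. By our assumption on $g$, $\alpha_i>0$. If the set is empty, put $s_i=h_i-\min_Ph_i$, where the minimum is positive.

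Let $Q=\{s_1,\dots,s_k\ge0\}\supseteq P$. A point of $Q\cap X$ has $h_i\le0$ for some $i$. This index must be of the first kind, so $g\ge0$ at that point.

By Observation 2.1, the gradients of the $s_i$ span that of $g$, and hence those of all the $h_i$. Since $g$ involves $y$, their rank is $\rho+1$, where $\rho$ is the rank of the family. Observation 2.2 completes the proof. $\square$

Next we bound the excess from below. Midpoints are a familiar way to count inequalities, as in the hiding sets of Kaibel and Weltge [21]. Here they give linearly independent multiplier vectors, which makes the bound independent of $d$.

**Proposition 2.2 (Many points $\Rightarrow$ large excess)** *Let $Q=\{s_1,\dots,s_N\ge0\}$ be given by a system of excess at most $t$, and let $S\subseteq\mathbb Z^m$. Let the affine function $g$ be nonnegative on $Q\cap(S\times\mathbb R^d)$. Suppose $q^1,\dots,q^n\in S\times\mathbb R^d$ satisfy $g(q^i)<0$ for all $i$, and $\frac12(q^i+q^j)\in Q$ for all $i\ne j$. Then $n\le m+1+t$.*

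**Proof:** Let $x^i$ be the integer part of $q^i$. No point of $Q$ satisfies both $x=x^i$ and $g\le g(q^i)$. By Farkas' lemma there are $\lambda^i\in\mathbb R^N_+$, $\mu_i\ge0$ and $a^i\in\mathbb R^m$ such that, identically,
$$\sum_k\lambda^i_ks_k+\mu_i\big(g(q^i)-g\big)+(a^i)^T(x-x^i)=-1. \tag{1}$$
Consider the vectors $\lambda$ for which the gradient of $\sum_k\lambda_ks_k$ lies in the span of the gradients of $g,x_1,\dots,x_m$. They form a subspace of dimension at most $t+m+1$ that contains every $\lambda^i$. So it suffices to show that the $\lambda^i$ are linearly independent.

Let $N_j=\{k\mid s_k(q^j)<0\}$. For $k\in N_j$ and $i\ne j$, the midpoint condition gives $s_k(q^i)\ge|s_k(q^j)|$. In particular, the sets $N_j$ are disjoint. Put
$$A_{ij}=\sum_{k\in N_j}\lambda^i_k\,|s_k(q^j)|\ \ge 0 .$$
Evaluating (1) at $q^i$ gives
$$-1=\sum_k\lambda_k^is_k(q^i)\ge-A_{ii}+\sum_{j\ne i}A_{ij}.$$
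Thus $A$ is strictly diagonally dominant, and hence nonsingular. Its rows are the images of the $\lambda^i$ under one linear map, so the $\lambda^i$ are independent. $\square$

This lets us apply the surviving-point argument of [11] to $t$-cuts.

**Proposition 2.3 (Survival)** *Let $L\subset\mathbb R^m$ be an integral polytope and let $z\in\operatorname{int}L$. Let $U\subset\mathbb Z^m$ be a finite set of at least $m+t+2$ points such that the midpoint of any two of them lies in $\operatorname{int}L$. Then there is $\delta>0$ with the following property. If a closed convex set $P$ contains $L\times\{0\}$ and $(z,\bar y)$, then*
$$(z,\delta^{2r}\bar y)\in C_t^r(P)\qquad\text{for all }r.$$
*If $U\subset L$, the same holds for $\widehat C_t$.*

**Proof:** For every sufficiently small $\delta>0$ and all distinct $u,u'\in U$,
$$\tfrac12(u+u')\in\delta z+(1-\delta)L,\qquad z\in\delta u+(1-\delta)L. \tag{2}$$
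Since $L$ is integral, no cut of either kind removes a point of $L\times\{0\}$. It therefore suffices to treat $r=1$.

Suppose a cut $g\ge0$ is violated by $(z,\delta^2\bar y)$. By the second relation in (2), it is violated by every point $(u,\delta\bar y)$ with $u\in U$. By the first relation, the midpoints of these points lie in $P$. This contradicts Proposition 2.2, applied with $S=\mathbb Z^m$ or, when $U\subset L$, with $S=S(P)$. $\square$

## 3 Properties of Integral Lattice-free Polyhedra

Propositions 2.1 and 2.3 suggest that the threshold depends on how many facets an integral lattice-free polyhedron can need. For an upper bound we refine the parity argument of [7, 17, 24]. The idea is that an integral facet occupies at least $m$ residue classes modulo 2.

**Proposition 3.1** *Let $h_0,\dots,h_q$ be a lattice-free family of integral affine functions that ceases to be lattice-free when any one of $h_1,\dots,h_q$ is deleted. Suppose that $F=\{h_0=0,\ h_1,\dots,h_q\ge0\}$ contains $m$ affinely independent integer points. Then $q\le2^m-m$.*

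**Proof:** Among the integral $(m-1)$-simplices in $F$, take one with the fewest integer points, and let $V$ be its vertex set. The $m$ points of $V$ are distinct modulo 2. Indeed, if two were congruent, one of them could be replaced by their midpoint.

For $i=1,\dots,q$ in turn, consider the integer points at which all functions other than $h_i$ are positive. This set is nonempty, and $h_i\le0$ on it. Add a nonnegative integer to $h_i$ so that its maximum on this set becomes 0.

At the end, the family is still lattice-free and all its members are nonnegative on $V$. Moreover, each set
$$T_i=\{x\in\mathbb Z^m\mid h_i(x)=0,\ h_j(x)>0\ \forall j\in\{0,\dots,q\}\setminus\{i\}\},\qquad 1\le i\le q,$$
is nonempty. Choose $p^i\in T_i$ minimizing $h_0$.

If $p^i\equiv p^j \pmod 2$ with $i\ne j$, their midpoint is an integer point at which all the functions are positive, which is impossible. Now suppose $p^i\equiv v\pmod 2$ with $v\in V$. Their midpoint is an integer point with $h_i\ge0$ and all other functions positive, so it belongs to $T_i$. There $h_0$ equals $h_0(p^i)/2$, contrary to the choice of $p^i$.

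We have found $q+m$ distinct classes modulo 2, so $q+m\le2^m$. $\square$

**Corollary 3.1** *Among the facet inequalities $h_i\ge0$ of an integral lattice-free polyhedron, there are at most $2^m-m+1$ whose functions form a lattice-free family. In particular, an integral maximal lattice-free polyhedron has at most $2^m-m+1$ facets.*

**Proof:** Let $h_0$ define any facet, delete other functions while the family remains lattice-free, and apply Proposition 3.1. $\square$

The bound is tight to within one. To see this, we extend $m$ suitably chosen edges of the unit cube, one in each direction, to length $m$.

**Construction 3.1 ($L_m$)** *Let $m\ge3$, let $e^1,\dots,e^m$ be the unit vectors, and read indices modulo $m$.*

1. *Put $v^{j,0}=e^{j+1}-e^j$ and $v^{j,1}=e^{j+1}+(m-1)e^j$. Let $E_j$ be the segment joining them.*
2. *Put $L_m=\operatorname{conv}(E_1\cup\dots\cup E_m)$ and $U_m=\{0,1\}^m\setminus\{e^1,\dots,e^m\}$.*

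**Proposition 3.2** *$L_m$ is an integral maximal lattice-free polytope with exactly $2^m-m$ facets. The points of $U_m$ lie in the relative interiors of distinct facets.*

**Proof:** Since $\sum_jv^{j,0}=0$ and $v^{j,1}=v^{j,0}+me^j$,
$$u=\frac1m\sum_{j=1}^mv^{j,u_j}\qquad\forall u\in\{0,1\}^m. \tag{3}$$
So $L_m$ contains the unit cube. Note also that $e^{j+1}$ and $e^j+e^{j+1}$ lie in the relative interior of $E_j$.

*Claim 1: $L_m$ is lattice-free.* Fix $u\in\{0,1\}^m$. Put $\sigma_i=2u_i-1$ and $D_{ji}=\sigma_i(v_i^{j,u_j}-u_i)$. The off-diagonal entries of $D$ are 0 or $-1$, and its columns sum to zero by (3). So $I-D/m$ is nonnegative with unit column sums, and it fixes a nonzero vector $\gamma\ge0$.

Let $c_i=\sigma_i\gamma_i$. From $D\gamma=0$ we obtain
$$c^Tv^{j,u_j}=c^Tu,\qquad c^Tv^{j,1-u_j}=c^Tu-m\gamma_j .$$
Hence $c^Tx\le c^Tu$ is valid for $L_m$. Given $x\in\mathbb Z^m$, choose $u$ with $u_i=1$ exactly when $x_i\ge1$. Then $c^Tx\ge c^Tu$, so $x$ is not an interior point.

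*Claim 2: A facet containing $E_j$ contains no other $E_i$, and its binary points are $e^{j+1}$ and $e^j+e^{j+1}$.* Let $c^Tx\le\beta$ define the facet. It contains $e^{j+1}$, so by (3) it contains an endpoint of every $E_i$.

Let $J=\{i\mid c_i=0\}$. Then $J$ is the set of indices $i$ for which $E_i$ lies in the facet, and $c_{i+1}=\beta$ for all $i\in J$. As $J$ is a nonempty proper subset of the indices, some $i\in J$ has $i+1\notin J$. Thus $\beta\neq0$.

Since the cube lies in $L_m$, we have $\sum_i\max\{c_i,0\}\le\beta$. It follows that $\beta>0$, that $J=\{j\}$, and that $c_i<0$ for $i\ne j,j+1$. This proves the claim.

*Claim 3: Every facet contains exactly one point of $U_m$, and contains it in its relative interior.* A facet has at least $m$ vertices. If it contains no $E_j$, it is therefore a simplex with vertices $v^{j,u_j}$ for some binary $u$, and $u$ is its barycentre. By (3) it contains no other binary point. Also $u$ is not a unit vector, since a face containing $e^{j+1}$ contains $E_j$.

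If the facet contains $E_j$, its only point in $U_m$ is $u=e^j+e^{j+1}$. The facet is then the convex hull of $v^{j,0}$ and the points $v^{i,u_i}$. By (3), and because $u$ is in the relative interior of $E_j$, $u$ is a convex combination of all these points with positive weights. This proves the claim.

By Claim 1, every point of $U_m$ lies on some facet. So Claim 3 gives a bijection between $U_m$ and the facets. A lattice-free polytope with an integer point in the relative interior of each facet is maximal [23]. $\square$

## 4 Construction of Inequalities of Order $t+1$ and Infinite $t$-rank

We recall the setting of [16]. Let $S=\{x\in\mathbb Z^m\mid b_j(x)\ge0\ \forall j\}$ with rational affine $b_j$, and let $f\in\operatorname{conv}(S)$ be rational and not integer. For a finite set $W=\{w^i\}$, the relaxation $R(f,S,W)$ consists of the solutions of
$$x=f+\sum_iw^iy_i,\qquad x\in S,\quad y\ge0 .$$

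A polyhedron $K=\{h_i\ge0\ \forall i\}$, scaled so that $h_i(f)=1$, is *$S$-free* if its interior misses $S$. It is maximal if, in addition, each facet has a point of $S$ in its relative interior. In that case
$$\pi^K(w)=\max_i\big(1-h_i(f+w)\big)$$
is a minimal valid function [16, Propositions 4.1 and 6.3].

A subset of the constraints $b_j\ge 0$ is *critical* if it excludes all integer points of $\operatorname{int}K$ and no proper subset does. The *order* of $K$ is the largest size of a critical subset.

**Theorem 4.1 (Strict hierarchy)** *Let $t\ge0$ and $m=t+5$. There are a rational set $R(f,S,W)$ with $|W|=m+1$, where $S$ is given by $t+1$ constraints, and a maximal $S$-free polyhedron $K$ of order $t+1$, with the following property. The inequality*
$$\sum_i\pi^K(w^i)y_i\ge1$$
*defines a facet of $\operatorname{conv}R(f,S,W)$ but is not valid for $C_t^r(P)$ for any $r$. Here $P$ is the linear relaxation, with the equations used to eliminate $m$ continuous variables.*

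**Proof:** A *frame* in $\mathbb R^n$ consists of rational affine functions $h_1,\dots,h_{n+1},b_1,\dots,b_{t+1}$ and integer points $p^1,\dots,p^{n+1},o^1,\dots,o^{t+1}$ such that:

1. the $h_i$ are linearly independent functions, and $B=\{h_i\ge0,\ b_j\ge0\ \forall i,j\}$ is a polytope;
2. no integer point has all $h_i>0$ and all $b_j\ge0$;
3. $h_i(p^i)=0$ and $b_j(o^j)<0$, while all other values of the functions at the listed points are positive;
4. the midpoint of any two listed points lies in $\operatorname{int}B$.

*Claim 1: For $n=t+2$ there is a frame with $8B$ integral.* We use a cube in the checkerboard lattice, as in [2]. Let $\Lambda=\{v\in\mathbb Z^n\mid\sum_iv_i\text{ is odd}\}$, and put
$$h_i=1+v_i\ \ (i\le n),\qquad h_{n+1}=1-v_n,\qquad b_j=\tfrac34-v_j\ \ (j\le n-1).$$
Take $p^i=-e^i$ for $i\le n$, $p^{n+1}=e^n$, and $o^j=e^j$.

The only point of $\mathbb Z^n$ with all $h_i>0$ and all $b_j\ge0$ is the origin, which is not in $\Lambda$. So (2.) holds for $\Lambda$, and the other conditions are immediate. Now map $\Lambda$ affinely onto $\mathbb Z^n$. The vertices of $B$ lie in $\frac14\mathbb Z^n$, and $\Lambda-e^1\supseteq2\mathbb Z^n$, so they are mapped into $\frac18\mathbb Z^n$.

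*Claim 2: A frame in $\mathbb R^n$ with polytope $B$ yields a frame in $\mathbb R^{n+1}$ with polytope $\operatorname{conv}(\{0\}\cup(2B\times\{2\}))$.* Homogenize all the functions using a new coordinate $\lambda$, and add $h_{n+2}=2-\lambda$. Replace each listed point $p$ by $(p,1)$, and add the point $p^{n+2}=(p^1+p^2,2)$.

Since $B$ is a full-dimensional polytope, the homogenized inequalities describe the cone over $B\times\{1\}$. This gives the stated polytope, and (1.) follows. An integer point violating (2.) would have $0<\lambda<2$, so $\lambda=1$, which the old frame excludes. Condition (3.) for the new point follows from the old (4.).

For (4.), only the midpoints involving the new point need checking. This amounts to showing that $\frac13(p^1+p^2+p)\in\operatorname{int}B$ for each old point $p$. If $p\ne p^1,p^2$, this vector is the average of three midpoints. Otherwise it lies strictly between $p\in B$ and $\frac12(p^1+p^2)$. This proves the claim.

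Three applications of Claim 2 give a frame in $\mathbb R^m$ with $B$ integral. Let $K=\{h_i\ge0\ \forall i\}$, and let $S$ be defined by the $b_j$. By (2.) and (3.), $K$ is maximal $S$-free and has order $t+1$. Choose a rational $f\in\operatorname{int}B\subseteq\operatorname{conv}(S)$, and scale so that $h_i(f)=1$. Put
$$P=\{(x,\eta)\mid \eta\le h_i(x)\ \forall i,\ \ b_j(x)\ge0\ \forall j\}.$$

By (1.), the slacks $y_i=h_i(x)-\eta$ are affine coordinates on $\mathbb R^{m+1}$, and they vanish at $(f,1)$. So we can write
$$x=f+\sum_iw^iy_i,\qquad \eta=1-\sum_i\pi_iy_i .$$
Taking $y$ to be the $i$th unit vector shows that $1-h_k(f+w^i)$ equals $\pi_i$ for $k\ne i$, and $\pi_i-1$ for $k=i$. Hence the $w^i$ are distinct and $\pi^K(w^i)=\pi_i$.

Thus $P$ is the linear relaxation of $R(f,S,W)$, and the inequality in the theorem is $\eta\le0$. It is tight on the integral polytope $B\times\{0\}$, so it defines a facet. Finally, apply Proposition 2.3 with $L=B$, $z=f$ and the $m+t+2$ listed points. It gives $(f,\delta^{2r})\in C_t^r(P)$ for all $r$. $\square$

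## 5 The Number of Constraints Yielding Finite Convergence

This section is devoted to the following result.

**Theorem 5.1 (Threshold)** *Let $m,d\ge1$.*

1. *Too few constraints: Let $m\ge4$ and $t\le2^m-2m-2$, or let $m=3$ and $t\le1$. Then there is a rational polytope $P\subset\mathbb R^{m+d}$ such that $\widehat C_t^r(P)\ne P_I$ for all $r$. In particular, its $t$-rank is infinite.*

2. *Enough constraints: There is a number $N(m)$, depending only on $m$, such that the following hold for every $t\ge2^m-2m$ and every rational polyhedron $P\subseteq\mathbb R^{m+d}$.*

   *(a) If $m\ge3$ and $P_I\ne\emptyset$, then every rational inequality that is valid for $P_I$ and involves $y$ is obtained by at most $N(m)$ successive $t$-cuts.*

   *(b) The $t$-rank of $P$ is finite.*

   *(c) If $m\ge3$ and $\operatorname{conv}(S(P))$ is full-dimensional, then the $t$-rank of $P$ is at most $N(m)$.*

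The parts are proved in the next three subsections.

### 5.1 Too few constraints

**Proof of (1.) of Theorem 5.1:** For $m\ge4$, take $L=L_m$ and $U=U_m$. For $m=3$, take $L$ and $U$ from Example 1.1. In both cases $|U|\ge m+t+2$. The points of $U$ lie in the relative interiors of distinct facets, so their midpoints lie in $\operatorname{int}L$.

Let $z=(\frac12,\dots,\frac12)$ and
$$P=\operatorname{conv}\big((L\times\{0\})\cup\{(z,1)\}\big)\times[0,1]^{d-1}.$$
A point of $P$ with $y_1>0$ has $x\in\operatorname{int}L$. So $y_1=0$ on $P_I$. By Proposition 2.3, every $\widehat C_t^r(P)$ contains a point with $y_1>0$. $\square$

Making the height an integer variable, as was done for split cuts in [9], gives a pure integer version.

**Corollary 5.1** *Fix $m$ and $t$ as in (1.) of Theorem 5.1. For each $r\ge1$ there is a polytope in $\mathbb R^{m+1}$, of encoding length $O(r)$, whose $t$-rank exceeds $r$ when all variables are integer.*

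**Proof:** Choose $\delta$ in (2) with $1/\delta$ an integer. Take the pyramid with base $L\times\{0\}$ and apex $(z,\delta^{-2r})$. Its integer hull is the base.

Suppose the current set contains $(z,H)$, with $\delta H$ an integer. A relaxation has at most $m+1+t<|U|$ inequalities, and each removes at most one of the integer points $(u,\delta H)$, $u\in U$. So one of these points is feasible, and by (2) the point $(z,\delta^2H)$ survives the round. Hence $(z,1)$ survives $r$ rounds. $\square$

### 5.2 Inequalities involving a continuous variable

Throughout this subsection, $m\ge3$, $t=2^m-2m$ and $P_I\ne\emptyset$. Let $g\ge0$ be a rational inequality that is valid for $P_I$ and involves $y$. By (R3), $-g$ has a finite maximum on $P$. There is nothing to prove unless this maximum is positive, and then we scale it to be 1.

Call the minimum of finitely many rational affine functions on $\mathbb R^m$ a *roof*. For a roof $\tau$, put $P_\tau=\{(x,y)\mid-g(x,y)\le\tau(x)\}$.

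**Lemma 5.1** *There is a roof $\tau$ with $P\subseteq P_\tau$, $\max\tau=1$, and $\tau\le0$ on $\mathbb Z^m$.*

**Proof:** Consider the rational polyhedron
$$\{(x,\eta)\mid\exists y:\ (x,y)\in P,\ \eta\le-g(x,y)\}.$$
It is described by inequalities $\eta\le\ell_k(x)$ and $b_j(x)\ge0$, with the $b_j$ integral. Let $\tau$ be the minimum of the constant 1, the $\ell_k$ and the $1+b_j$. Then $P\subseteq P_\tau$ and $\max\tau=1$.

Let $x$ be integer. If some $b_j(x)\le-1$, then $\tau(x)\le0$. Otherwise $x\in S(P)$, and the validity of $g\ge0$ gives $\min_k\ell_k(x)\le0$. $\square$

A rational affine function $\ell$ is *admissible* if $\tau\le\ell$ on $\mathbb Z^m$. Adding the inequality $g+\ell\ge0$ to $P_\tau$ replaces $\tau$ by $\min\{\tau,\ell\}$; we call this *adding $\ell$*. It does not change the values of $\tau$ on $\mathbb Z^m$, so it does not change which functions are admissible. Our goal is to add $\ell=0$.

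The basic step cuts within a slab of width two. Similar slabs are used in [3].

**Lemma 5.2 (Slab cuts)** *Let $\ell$ be admissible, and let $h$ be a nonconstant integral affine function. If $\tau\le\ell$ wherever $|h|\ge1$, then $g+\ell\ge0$ is a $t$-cut for $P_\tau$.*

**Proof:** Write $\tau=\min_k\ell_k$. The functions $\ell_k-\ell$ form a lattice-free family. By (R1) applied in the hyperplane $h=0$, we can choose at most $2^{m-1}$ of them that are not all positive at any integer point of this hyperplane.

Together with $1+h$ and $1-h$, they form a lattice-free family whose members are all positive wherever $\tau>\ell$. For $m\ge3$ we have $2^{m-1}+2\le2^m-m+1$, so Proposition 2.1 applies. $\square$

As in Cook, Coullard and Turán [10], flatness now gives a bound that is independent of the data.

**Lemma 5.3 (Halving)** *Let $\ell$ be admissible, and suppose $\tau\le\ell+H$ on $\mathbb R^m$, where $H>0$. Then a number of slab cuts depending only on $m$ achieves $\tau\le\ell+H/2$.*

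**Proof:** We may assume that $\{\tau>\ell\}$ is nonempty. By (R2) it lies in $\{0<h<\omega\}$ for some integral $h$. Put
$$\phi(s)=\max\{\tau(x)-\ell(x)\mid h(x)=s\}.$$
This function is finite, concave, rational at the integers, and nonpositive outside $(0,\omega)$.

For $j=1,\dots,\omega-1$, take the affine function of $s$ that agrees with $\phi$ at $j-1$ and $j+1$. If it is negative at $j$, add a constant to make it zero there. Call the result $a_j$. By concavity, $\phi\le a_j$ outside $(j-1,j+1)$. Since $a_j(j)\ge0$, the function $\ell+a_j\circ h$ is admissible. So it can be added by Lemma 5.2, applied with $h-j$.

After these $\omega-1$ cuts, the new function $\phi'$ satisfies
$$\phi'(j)\le\max\Big\{0,\ \tfrac12\big(\phi(j-1)+\phi(j+1)\big)\Big\}.$$
Suppose $\phi(j)\le A\,j(\omega-j)$ for $j=0,\dots,\omega$; this holds initially with $A=H$. Then for $0<j<\omega$,
$$\phi'(j)\le A\big(j(\omega-j)-1\big)\le\Big(1-\frac4{\omega^2}\Big)A\,j(\omega-j).$$
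So after a number of repetitions depending only on $\omega$, we have $\phi\le H/2$ at all integers.

Finally, for $j=0,\dots,\omega-1$, let $a'_j$ be the affine function that agrees with $\phi$ at $j$ and $j+1$. Then $\phi\le a'_j$ outside $(j,j+1)$, so $\ell+a'_j\circ h$ can also be added by Lemma 5.2. After these cuts, $\phi\le H/2$ everywhere. $\square$

Halving alone does not terminate. To finish, we need admissible tilts of the zero function whose size is bounded below in terms of $m$. The next lemma supplies them and is proved in Appendix 1.

**Lemma 5.4 (Uniform tilts)** *There is a positive integer $C=C(m)$ with the following property. Let $\tau$ be a roof with $\max\tau=1$ and $\tau\le0$ on $\mathbb Z^m$. Then there is a lattice-free family of at most $2^m-m+1$ nonconstant integral affine functions $h_i$ such that*
$$\tau\le h_i/C\ \text{ on }\mathbb Z^m,\qquad \tau\le h_i/C+2\ \text{ on }\mathbb R^m.$$

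**Proof of (2a.) of Theorem 5.1:** Take $\tau$ from Lemma 5.1 and the $h_i$ from Lemma 5.4. Apply Lemma 5.3 $\lceil\log_24C\rceil$ times to the zero function, and as many times to each $h_i/C$. Afterwards
$$\tau\le\frac1{2C},\qquad \tau\le\frac{h_i}C+\frac1{2C}\quad\forall i .$$

The first bound gives $\tau\le h_i/(2C)$ where $h_i\ge1$. The second gives the same where $h_i\le-1$. Also $h_i/(2C)$ is admissible, being the average of two admissible functions. So it can be added by Lemma 5.2.

Once this has been done for every $i$, all the $h_i$ are positive wherever $\tau>0$. By Proposition 2.1, $g\ge0$ is now a $t$-cut. The total number of cuts is bounded by a number $N(m)$ depending only on $m$. $\square$

### 5.3 The mixed integer hull

Let $R$ be the projection of $P$ onto the $x$ variables, so that $R_I=\operatorname{conv}(S(P))$. If $P_I\ne\emptyset$, then $P_I$ is described by the inequalities of $R_I$ together with finitely many rational inequalities involving $y$.

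**Proof of (2b.) of Theorem 5.1:** A Chvátal–Gomory cut comes from a single valid inequality, so it is a 0-cut. By (R3), finitely many rounds bring us inside $P'=P\cap(R_I\times\mathbb R^d)$. This settles the case $P_I=\emptyset$. Together with (2a.), it also settles the case $m\ge3$.

Let $m\le2$, and let $P''$ be a rational polyhedron with $\emptyset\neq P_I\subseteq P''\subseteq P'$. Let $L$ be an integral lattice-free polyhedron. Take a rational inequality in the description of the rational polyhedron $\overline{\operatorname{conv}}(P''\setminus(\operatorname{int}L\times\mathbb R^d))$.

If this inequality does not involve $y$, it holds on $R_I$, and hence on $P''$. If it involves $y$, it is a $t$-cut by Corollary 3.1 and Proposition 2.1. Thus $C_t(P'')\subseteq\mathcal L(P'')$, and (R4) finishes the proof. $\square$

**Proof of (2c.) of Theorem 5.1:** By (2a.), it suffices to show that each facet inequality $g\ge0$ of $R_I$ is a $t$-cut. Write $R=\{b_j\ge0\ \forall j\}$, with $g$ and the $b_j$ integral.

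The function $-g$ and the functions $1+b_j$ form a lattice-free family. Delete redundant members among the $1+b_j$. The facet contains $m$ affinely independent integer points, so by Proposition 3.1 only $q\le2^m-m$ of them remain.

The resulting family has $q+1$ members, and it is minimal because $R_I\ne\emptyset$. Let $\rho$ be its rank. The $q$ remaining inequalities $b_j\ge0$ imply $g\ge0$ on $\mathbb Z^m$, and by Observation 2.1 they also have rank $\rho$. By Observation 2.2, their excess $q-\rho$ is at most $2^m-2m$. $\square$

## 6 Concluding Remarks

The same proofs determine, to within one, the number of terms needed in the disjunctive cuts studied by Jörg [20]. Let $m\ge3$ and $d\geq 1$. Every cut used in (2b.) of Theorem 5.1 comes from a disjunction with at most $2^m-m+1$ terms, so this many suffice for finite convergence. Conversely, suppose $X$ is covered by fewer than $2^m-m$ convex terms. Then two of the points $(u,\delta\bar y)$, $u\in U_m$, lie in the same term, and a cut violated by both is also violated by their midpoint. So the proof of Proposition 2.3 applies, and such disjunctions do not give finite convergence.

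Several questions remain open. For $m\ge4$, Theorem 5.1 does not decide the single value $t=2^m-2m-1$. It would be insufficient if some integral maximal lattice-free polytope had $2^m-m+1$ facets, as happens for $m=3$. We have not bounded the number of rounds when $m=2$ or when $\operatorname{conv}(S(P))$ is not full-dimensional, and we have not estimated $N(m)$. Finally, if aggregation is forbidden, the lower bounds remain valid, but we do not know whether the threshold is still independent of $d$.

## Appendix 1

We prove Lemma 5.4. The functions $h_i$ will come from the integer points at which $\tau$ is close to zero, after projecting out the directions in which $\{\tau>0\}$ is long.

**Proof of Lemma 5.4:** Let $K=\{\tau>0\}$, an open convex set without integer points. Let $f$ satisfy $\tau(f)=1$, and write $\tau^-=\max\{0,-\tau\}$.

For $M\ge1$, say that $K$ is *$(j,M)$-bounded* if, after an affine unimodular change of coordinates, its projection $\bar K$ onto the first $j$ coordinates lies in $[-M,M]^j$. By (R2), $K$ is $(1,\omega)$-bounded.

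We show that if $K$ is $(j,M)$-bounded, then one of the following holds:

- the conclusion of the lemma is true for every $C$ above a bound depending only on $m$ and $M$; or
- $j<m$ and $K$ is $(j+1,M')$-bounded, where $M'$ depends only on $m$ and $M$.

At most $m$ applications of this statement prove the lemma.

Write $x=(\bar x,x')$ with $\bar x\in\mathbb R^j$. If $s>\tau^-(x)$, concavity gives $(x+sf)/(1+s)\in K$. Therefore
$$\|\bar x\|_\infty\le M\big(1+2\tau^-(x)\big)\qquad\forall x\in\mathbb R^m. \tag{4}$$

There are finitely many integral polytopes in $[-3M,3M]^j$. Choose $\theta\in(0,1)$ so that whenever an integer point lies in the interior of one of them, that polytope contains the $\ell_\infty$-ball of radius $3\theta$ about the point. Put $\epsilon=\theta/(4M)$ and
$$\bar L=\operatorname{conv}\{\bar x\mid x\in\mathbb Z^m,\ \tau(x)>-\epsilon\}.$$
By (4), $\bar L$ is empty or is one of these polytopes.

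*Claim 1: If $\bar L$ has no interior integer point, the first alternative holds.* If $\bar L$ is full-dimensional in $\mathbb R^j$, take the $h_i$ from Corollary 3.1 applied to $\bar L\times\mathbb R^{m-j}$. Otherwise take the family $\{h,-h\}$, where $h$ is a nonconstant integral affine function of $\bar x$ that vanishes on $\bar L$.

In both cases the $h_i$ depend only on $\bar x$, are nonnegative on $\bar L$, and can be taken from a finite list determined by $m$ and $M$. By (4), there is $C_1=C_1(m,M)$ such that
$$|h_i|\le C_1(1+\tau^-)\qquad\text{on }\mathbb R^m.$$

Let $C\ge C_1(1+1/\epsilon)$, and let $x$ be integer. If $h_i(x)\ge0$, then $\tau(x)\le0\le h_i(x)/C$. If $h_i(x)<0$, then $\bar x\notin\bar L$, so $\tau^-(x)\ge\epsilon$. Hence $|h_i(x)|\le C\tau^-(x)$, which again gives $\tau(x)\le h_i(x)/C$. Finally, on all of $\mathbb R^m$,
$$\tau-h_i/C\le\tau+1+\tau^-\le2 .$$

*Claim 2: If $\bar L$ has an interior integer point $\bar z$, the second alternative holds.* By concavity, $(\bar L+\epsilon\bar f)/(1+\epsilon)\subseteq\bar K$. The set on the left contains an $\ell_\infty$-ball of radius $3\theta/(1+\epsilon)$. Its centre is within $4M\epsilon/(1+\epsilon)=\theta/(1+\epsilon)$ of $\bar z$. Hence
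$$\bar z+[-\theta,\theta]^j\subseteq\bar K. \tag{5}$$
In particular $j<m$, because $K$ contains no integer point.

The fibre of $K$ over $\bar z$ is nonempty, open and without integer points. By (R2), there is an integral affine function $h(x')$ with primitive gradient such that $0<h<\omega$ on this fibre.

Thus $K$ misses the two affine subspaces $\{\bar x=\bar z,\ h=0\}$ and $\{\bar x=\bar z,\ h=\omega\}$. Extend each of them to a hyperplane missing $K$. The equations of both hyperplanes involve $h$, since the fibre is nonempty. So there are $\beta^-,\beta^+\in\mathbb R^j$ with
$$(\beta^-)^T(\bar x-\bar z)<h(x')<\omega+(\beta^+)^T(\bar x-\bar z)\qquad\forall x\in K .$$

By (5), $\|\beta^+-\beta^-\|_1\le\omega/\theta$. Since $\|\bar x-\bar z\|_\infty\le2M$ on $K$, the integral function
$$h(x')-\lfloor\beta^-\rfloor^T(\bar x-\bar z)$$
has absolute value at most $M'=\omega+2M(\omega/\theta+j)$ on $K$. Because the gradient of $h$ is primitive, this function and $x_1,\dots,x_j$ extend to a unimodular coordinate system. So $K$ is $(j+1,M')$-bounded. $\square$
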